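\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype,enumitem,xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Var}{Var}
\title{Noise stability and nearly optimal pure exploration}
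\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We prove that a myopic sampling rule is nearly optimal, at every confidence level, for a large class of identification problems with independent arms. The prior and the observation process of each arm are arbitrary, and errors and sample sizes are averaged over the prior. The rule pulls each arm in proportion to its Shapley share of the posterior uncertainty in a summary of the answer. If that summary is stable when an $\eps$ fraction of the arms is redrawn, the rule matches the error probability of any other algorithm up to an absolute constant, using $O(\eps^{-2})$ times as many samples. We establish stability for three families. For the optimal policy of a tabular Markov decision process with $S$ states, $A$ actions, and horizon $H$, the factor at error level $\delta$ is $O(A^4H^4\log^2(SAH/\delta))$. For the best move in a tree of fixed depth with maximum, minimum, and chance nodes, and for every question computed from comparisons by a circuit of fixed depth, it is polylogarithmic in the size and in $1/\delta$. A logarithmic factor is unavoidable for rules that use only the posterior.
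\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

An adaptive experiment is run to answer a question about several unknown quantities. The question may be which treatment is best, which move to play in a game, or which action to take in each state of a decision process. At each step an algorithm pulls one of $K$ arms and receives a noisy observation of the corresponding quantity. The aim of pure exploration is to reach a reliable answer with nearly as few samples as any algorithm could use, at the confidence level that the experiment actually requires.

For the best of $K$ Gaussian arms, this aim was recently achieved. Aronow, Kallus, and Lopatto \cite{AKL26} proved the gap-entropy conjecture of Chen and Li \cite{CL16}; see also \cite{YZZ26}. Their benchmark is the cost of the best correct algorithm designed for a given distribution of instances, namely a random relabeling of a fixed instance. They determine it up to absolute constants, and give one algorithm that attains it up to an additive two-arm term. The argument depends on the question, and its lower bound depends on the Gaussian model. It is natural to ask what replaces it when the answer is a complicated function of the arms and no formula in terms of gaps is in sight.

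For general questions, most of the optimality theory concerns the limit in which the error probability $\delta$ tends to zero with the instance fixed \cite{Che59,GK16,DKM19}. The same limit guides much of the work on game trees \cite{GKK16,KK17} and on policy identification \cite{AMP21,KJ26}. It measures the cost of verifying an answer once the instance is approximately known. Simchowitz, Jamieson, and Recht \cite{SJR17} showed that, at moderate confidence, the cost of finding out where to sample can be larger by a factor of order $K$.

When the instance has a known prior, the optimal algorithm solves a dynamic program on the joint state of all arms. Russell and Wefald \cite{RW91} and Baum and Smith \cite{BS97} proposed to guide game-tree search by approximating this program. Hay, Russell, Tolpin, and Shimony \cite{HRTS12} showed that index policies need not be optimal even at depth one, and left the treatment of internal nodes open. The difficulty persists without noise, since depth-first evaluation of an AND--OR tree can be far from optimal \cite{GHJM06}.

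Comparisons with the optimal algorithm are available in simpler settings. Guha and Munagala \cite{GM13} approximate the expected reward of the selected arm, which does not control a small error probability. Sellke and Valiant \cite{SV26} proved that Thompson sampling pulls suboptimal arms at most twice as often as any other algorithm, for arbitrary independent arms. Russo and Pacchiano \cite{RP26} obtained prior-dependent rates for best-arm identification. Closest to our work, Blanc, Lange, and Tan \cite{BLT21} used the inequality of \cite{OSSS05} to evaluate a Boolean function of uniform bits with unknown prices. Their competitive ratio grows with the total influence and polynomially with the inverse error. Total influence is already of order $\sqrt K$ for a majority of $K$ bits, and hence for a single averaging node.

This paper gives a general sufficient condition for near-optimality: noise stability, in the sense of Benjamini, Kalai, and Schramm \cite{BKS99}. The condition concerns the question alone. Under it, a myopic rule competes with the best algorithm for every independent prior, every observation model, and every confidence level. We verify the condition for tabular decision processes, for stochastic game trees of fixed depth, and for all questions of bounded circuit depth. We know of no earlier guarantee of this kind for any of these three families.

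\subsection{Main results}
We use the model of \cite{SV26}. Arm $i\in[K]=\{1,\ldots,K\}$ is a random sequence
\[
 Z_i=(\theta_i,X_{i,1},X_{i,2},\ldots)
\]
with values in standard Borel spaces. The parameter $\theta_i$ is hidden, and the $j$th pull reveals $X_{i,j}$. The arms are independent and their laws are known. Nothing is assumed about the dependence within an arm. In particular, unequal integer prices can be represented by inserting blank observations.

A \emph{question} is a measurable function $f$ of $\theta=(\theta_1,\ldots,\theta_K)$ with finitely many values. An algorithm $\cA$ pulls arms adaptively, stops almost surely after $T_\cA$ pulls, and returns an answer. Write $\err(\cA)$ for the probability that this answer differs from $f(\theta)$, and define
\begin{equation}\label{eq:benchmark}
 \LL(\delta)=\inf\{\E T_\cA:\err(\cA)\le\delta\}.
\end{equation}
The infimum includes algorithms tailored to the prior and to the observation processes. It also includes every algorithm that is $\delta$-correct on each instance.

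Let $\theta,\theta'$ be independent draws from a product law $\mu$, and let
\[
 \rho=1-\max_a\Pp(f(\theta)=a)
\]
be the error of the best immediate answer. For $R\subseteq[K]$, form $\theta^R$ from $\theta$ by replacing $\theta_i$ with $\theta_i'$ for all $i\in R$. Write $\theta^{(\eps)}$ for $\theta^R$ when $R$ contains each arm independently with probability $\eps$. A \emph{summary} of the answer is a function $g=\varphi\circ f$. For a summary, set
\[
 c(R)=\Pp\bigl(g(\theta)\ne g(\theta^R)\bigr),\qquad G=c([K]),\qquad
 \NS_\eps(g)=\Pp\bigl(g(\theta)\ne g(\theta^{(\eps)})\bigr).
\]
For $\eps,\zeta\in(0,1]$, call $f$ \emph{$(\eps,\zeta)$-stable} if every product law with $\rho\ge\zeta$ admits a summary satisfying
\begin{equation}\label{eq:stable}
 G\ge\rho/3,\qquad \NS_\eps(g)\le G/8.
\end{equation}
Thus the summary retains a fixed part of the uncertainty, and is much less likely to change under a small redraw than under a full one. In our applications it is the answer itself, or is read from an initial segment of the answer as in Section~\ref{sec:prefix}. Neither choice depends on $\eps$ or $\zeta$.

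Let $R_i$ be the set of arms preceding $i$ in a uniformly random order. The \emph{Shapley effect} of arm $i$, a quantity from sensitivity analysis \cite{Owe14,SNS16}, is
\begin{equation}\label{eq:shapley}
 \Sh_i=\E\bigl[c(R_i\cup\{i\})-c(R_i)\bigr].
\end{equation}
These numbers are nonnegative and sum to $G$. Put $\psi_i=\Sh_i/G$, with $\psi_i=1/K$ if $G=0$.

\emph{Shapley sampling} with parameter $\lambda>0$ repeats the following step. Taking $\mu$ to be the current posterior, compute $\rho$, the summary $g$, and the shares $\psi$. With probability $1/(1+\lambda\rho)$, stop and return a most likely answer. Otherwise pull an arm drawn from $\psi$. The \emph{anytime version} has no parameter: it always pulls an arm drawn from $\psi$, and reports a most likely answer when asked. Appendix~\ref{app:simulation} implements the step with polynomially many posterior draws and evaluations of $f$.

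Throughout, $C$ denotes an absolute constant, and logarithms without a subscript are natural. Our first theorem compares these rules with an arbitrary algorithm.

\begin{theorem}\label{thm:main}
Let $f$ be $(\eps,\zeta)$-stable, let the arms have any independent laws, and let $\cA$ be any algorithm.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The sample size $T$ and error probability $p$ of Shapley sampling with parameter $\lambda$ satisfy
\begin{equation}\label{eq:main}
 \frac{\E T}{\lambda}=p\le10\err(\cA)+\frac{4\,\E T_\cA}{\lambda\eps^2}+\zeta.
\end{equation}
The last term may be omitted if $\zeta\le1/\lambda$.
\item Suppose that $T_\cA\le n$ almost surely, where $n\ge1$. For every integer $j\ge1$, the error probability of the anytime version after $t\ge j\lceil16n/\eps^2\rceil$ pulls is at most $20\err(\cA)+\zeta+2^{-j}$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:lower} and~\ref{sec:upper}. We apply the theorem to the following questions.

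\smallskip\noindent\emph{Optimal policies.}
A tabular decision process has $H$ steps, $S$ states, and $A$ actions. There is one arm for each step, state, and action, so $K=SAH$. Its parameter consists of a mean reward and a transition vector, and a pull may be, for example, a call to a generative model. The question is the optimal action at every step and state, with ties resolved toward the smaller action.

\smallskip\noindent\emph{Best moves.}
A game tree has $K$ nodes and one arm for each node. The parameter $\theta_v$ determines a real reward $r_v$ and, at a chance node, a probability vector $(p_{v,u})_u$ on the children. Either may be a known constant. A leaf has value $V_v=r_v$. At a maximum, minimum, or chance node, respectively,
\[
 V_v=r_v+\max_uV_u,\qquad V_v=r_v+\min_uV_u,\qquad V_v=r_v+\sum_up_{v,u}V_u.
\]
The question is the child of the root with the largest value, with ties resolved by a fixed order. Let $d\ge1$ be the depth, and let $h$ be the largest number of chance nodes on a path from the root. The degrees are unrestricted.

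\smallskip\noindent\emph{Bounded-depth questions.}
Here $\theta_i\in\mathbb R^k$. A \emph{test} is a measurable $\{0,1\}$-valued function of at most $k$ coordinates, taken from distinct arms, that is nondecreasing in some of them and nonincreasing in the rest. The question is the string of outputs of a depth-$d$ circuit of AND and OR gates of unbounded fan-in whose inputs are tests. Let $s$ bound the numbers of arms, tests, gates, and outputs. Constant $k$ and $d$ and polynomial $s$ suffice for any question defined by a fixed formula that quantifies over arms and compares their coordinates. Examples are the full ranking, the Pareto set, the best feasible arm, a Condorcet winner, and the set of pure equilibria of a two-player game.

\begin{theorem}\label{thm:stable}
Let $0<\zeta\le1$ and $L=\lceil\log_2(100K^2/\zeta)\rceil$. The three questions are $(\eps,\zeta)$-stable with the following values of $\eps$.
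\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For optimal policies, $1/\eps=2L(96AH)^2$.
\item For best moves, $1/\eps=\bigl(64(16L)^{d-1}\bigr)^{2^h}$.
\item For bounded-depth questions, $1/\eps=\bigl(Ck^2\log(2ks/\zeta)\bigr)^{d+3}$.
\end{enumerate}
\end{theorem}

The three parts are proved in Sections~\ref{sec:mdp}, \ref{sec:trees}, and~\ref{sec:circuits}. Write $\Gamma(\zeta)=\eps^{-2}$ for the resulting factor. It is $O(A^4H^4L^2)$ for optimal policies, so the number of states enters only through a logarithm. It is polylogarithmic in the other two cases when $d$ and $k$ are fixed.

\begin{corollary}\label{cor:optimal}
For each of the three questions and all independent laws of the arms, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $0<\delta<1$ and $n>\LL(\delta)$, then Shapley sampling with $\lambda=4\Gamma(\delta)n/\delta$ has error at most $12\delta$ and $\E T\le48\Gamma(\delta)n$.
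\item For every $\lambda\ge1$, Shapley sampling with parameter $\lambda$ satisfies
\[
 \E T+\lambda p\le20\,\Gamma(1/\lambda)\inf_\cA\bigl\{\E T_\cA+\lambda\err(\cA)\bigr\}.
\]
\item If $0<\delta<1$ and some algorithm has error at most $\delta$ with at most $n\ge1$ pulls, then the anytime version has error at most $22\delta$ at all times $t\ge\lceil16\Gamma(\delta)n\rceil\lceil\log_2(1/\delta)\rceil$.
\end{enumerate}
\end{corollary}

Shapley sampling never asks how informative a future pull would be. Call an algorithm a \emph{posterior rule} if its actions are determined by its random seed and the successive posterior laws of $\theta$, through a map that does not depend on the observation processes. No such rule has a constant ratio, even at depth two.

\begin{proposition}\label{prop:barrier}
For every even $m\ge2$, there are a tree of depth two with $m+3$ nodes and a product prior with the following properties. The best move is $(1/(8m),\zeta)$-stable for every $\zeta$. For $\lambda=m2^m$ and any posterior rule, there are observation processes under which its value of $\E T+\lambda\err$ is at least $m/16\ge(\log_2\lambda)/32$ times the optimum.
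\end{proposition}

The proof is in Section~\ref{sec:barrier}. Our results do not contain the gap-entropy theorem. That theorem controls the error on every instance and has absolute constants, and a random relabeling is not a product prior. Here the error is averaged over a known prior, and the guarantee holds for far more questions and for every observation model. We do not claim that the exponents in Theorem~\ref{thm:stable} are optimal, and we do not know whether an efficient algorithm that looks ahead can attain a constant ratio at every fixed depth.

\subsection{Ideas of the proof}
A short accounting argument explains why we never need a formula for $\LL(\delta)$. Run our rule and a competitor $\cA$ on the same sequences of observations. Call one of our pulls \emph{shared} if it reveals an observation that $\cA$ also reads. There are at most $T_\cA$ shared pulls. If each of our pulls is shared with conditional probability at least $\gamma$, our expected sample size is therefore at most $\E T_\cA/\gamma$. It remains to find, from the posterior alone, a distribution on the arms that every accurate algorithm must visit. Related comparisons appear in \cite{BLT21,SV26}.

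\subsubsection{The lower bound}
Suppose that $\cA$ pulls arm $i$ with probability $q_i$. For a sum of independent terms, it can explain at most $\sum_iq_iv_i$ of the variance, where $v_i$ is the variance of the $i$th term. An argument of Schramm and Steif \cite{SS10} extends this to each homogeneous level of a general function. Dividing the bound at level $k$ by $k$ and summing gives exactly $\sum_iq_i\Sh_i$. Stability puts most of the variance on the levels up to $1/\eps$. Hence an algorithm whose error is much smaller than $\rho$ must satisfy $\sum_iq_i\psi_i\gtrsim\eps^2$. Influences damped at high levels have also been used to grow decision trees \cite{BGLT20}.

\subsubsection{The upper bound}
The posterior is always a product law, so the lower bound applies at every step to the observations that we have not yet seen. Either our next pull is shared with probability of order $\eps^2$, or our posterior error is already comparable to the conditional error of $\cA$. We cannot tell which alternative holds. The stopping probability makes the expected cost of pulling equal to the expected cost of stopping, so either alternative pays for the step. The idea of stopping at a rate inversely proportional to the current loss is from Ma and Tzamos \cite{MT23}.

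\subsubsection{Stability}
The posterior may be very far from uniform, and $\rho$ may be small. We therefore need relative bounds that hold under every product law. For decision processes, we summarize the optimal policy by whether it agrees with a fixed policy over the final steps. Disagreement is a union of threshold events, and each becomes additive when the arms outside a single step are fixed. We can then perturb one step at a time. For trees, the values are real and may change slightly under every perturbation. We compare each child with an extremal pair, in which its quantile is reflected with small probability. This reduces every node to a function of fair bits. For circuits, we discretize the arms and apply a Fourier tail bound.

\section{The lower bound}\label{sec:lower}
In this section $Z_1,\ldots,Z_K$ are any independent arms, $\mu$ is the law of $\theta$, and $U$ is an independent seed. A \emph{reading} is a pair $(Q,\widehat a)$, consisting of a random set of arms and a random answer, such that for every $R\subseteq[K]$ and every $a$,
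\[
 \{Q=R,\ \widehat a=a\}\in\sigma(U,Z_i:i\in R)
\]
up to null sets. The set of arms pulled by an algorithm, together with its output, is a reading. We prove the next proposition after two preparatory calculations.

\begin{proposition}\label{prop:lower}
Let $g$ be a summary with $\NS_\eps(g)\le G/8$. For every reading, with $q_i=\Pp(i\in Q)$,
\[
 G\le\frac{10}{3}\Bigl(\eps^{-2}\sum_iq_i\Sh_i+\Pp(\widehat a\ne f(\theta))\Bigr).
\]
\end{proposition}

\subsection{The orthogonal decomposition}
Let $F(\theta)$ be the standard basis vector indexed by $g(\theta)$. For a random vector $W$, write $\|W\|^2=\E|W|^2$ and $\Var W=\|W-\E W\|^2$. The Hoeffding--Efron--Stein decomposition \cite[section 8.3]{OD14} is
\[
 F=\sum_{J\subseteq[K]}F_J,\qquad F_J=\sum_{R\subseteq J}(-1)^{|J\setminus R|}\E[F\mid\theta_R].
\]
The term $F_J$ depends only on $\theta_J$, and its integral over any one coordinate in $J$ vanishes. Put $v_J=\|F_J\|^2$. Then $\sum_Jv_J=1$ and
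\[
 1-c(R)=\E\langle F(\theta),F(\theta^R)\rangle=\sum_{J\cap R=\varnothing}v_J.
\]
An arm $i\in J$ precedes the rest of $J$ with probability $1/|J|$. Consequently,
\begin{equation}\label{eq:spectral}
 G=\sum_{J\ne\varnothing}v_J=\Var F,\qquad
 \NS_\eps(g)=\sum_J\bigl(1-(1-\eps)^{|J|}\bigr)v_J,\qquad
 \Sh_i=\sum_{J\ni i}\frac{v_J}{|J|}.
\end{equation}
Write $F_k=\sum_{|J|=k}F_J$ for the part of level $k$.

\subsection{The variance explained at one level}
Let $\cG$ consist of the events whose intersection with $\{Q=R\}$ belongs to $\sigma(U,Z_i:i\in R)$ for every $R$. It describes an observer who learns everything about the arms in $Q$. The answer $\widehat a$ is $\cG$-measurable. By independence, every integrable function $W$ of $\theta$ satisfies
\begin{equation}\label{eq:fresh}
 \E[W\mid\cG]=\E[W\mid\theta_R]\qquad\text{on }\{Q=R\}.
\end{equation}
The next lemma is the argument of \cite[theorem 1.8]{SS10}, carried out on a general product space with a separate probability $q_i$ for each arm.

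\begin{lemma}\label{lem:level}
For every $k\ge1$, $\ \|\E[F_k\mid\cG]\|^2\le\sum_{|J|=k}v_J\sum_{i\in J}q_i$.
\end{lemma}
\begin{proof}
Fix $R$ and condition on $\theta_R$. Let $J,J'$ be distinct sets of size $k$ with $J\cap R=\varnothing$. Some coordinate lies in $J\setminus J'$, and it is outside $R$. Integrating over it shows that $F_J$ and $F_{J'}$ are conditionally uncorrelated. Moreover, $F_J$ is independent of $\theta_R$. Hence
\[
 \Var(F_k\mid\theta_R)\ge\sum_{|J|=k,\ J\cap R=\varnothing}v_J.
\]
Since $\E F_k=0$, equation \eqref{eq:fresh} and the law of total variance give
\[
 \|\E[F_k\mid\cG]\|^2=\|F_k\|^2-\E\Var(F_k\mid\cG)
 \le\sum_{|J|=k}v_J\,\Pp(J\cap Q\ne\varnothing).
\]
A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $D=\lfloor1/\eps\rfloor$, and put $F_{\rm low}=\sum_{1\le k\le D}F_k$ and $F_{\rm high}=\sum_{k>D}F_k$. For $k>D$ we have $1-(1-\eps)^k\ge1-e^{-1}>5/8$. Thus \eqref{eq:spectral} gives
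\[
 \|F_{\rm high}\|^2\le\tfrac85\NS_\eps(g)\le G/5.
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:level}, and \eqref{eq:spectral},
\[
 \|\E[F_{\rm low}\mid\cG]\|^2
 \le\Bigl(\sum_{k=1}^Dk\Bigr)\sum_{k=1}^D\frac{\|\E[F_k\mid\cG]\|^2}{k}
 \le\eps^{-2}\sum_iq_i\Sh_i.
\]
The basis vector indexed by $\varphi(\widehat a)$ is $\cG$-measurable. It equals $F$ when $\widehat a=f(\theta)$, and is always within squared distance $2$ of $F$. Therefore $\|F-\E[F\mid\cG]\|^2\le2\Pp(\widehat a\ne f(\theta))$. Combining the three estimates,
\begin{align*}
 G&=\|\E[F_{\rm low}+F_{\rm high}\mid\cG]\|^2+\|F-\E[F\mid\cG]\|^2\\
 &\le2\eps^{-2}\sum_iq_i\Sh_i+\tfrac25G+2\Pp(\widehat a\ne f(\theta)).
\end{align*}
Rearranging proves the proposition.
\end{proof}

\section{The sample complexity of Shapley sampling}\label{sec:upper}

\subsection{A common table of observations}
Fix an algorithm $\cA$. We may assume that $\E T_\cA<\infty$. Run $\cA$ and Shapley sampling on the same arms $Z_1,\ldots,Z_K$ with independent seeds, without letting either see the run of the other. Let $U$ be the seed of $\cA$, let $N_i$ be its total number of pulls of arm $i$, and let $\widehat a$ be its answer.

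Let $\cH_t$ be the history of Shapley sampling after $t$ pulls, and let $n_i(t)$ count its pulls of arm $i$. The event that these counts take specified values, and the history on that event, are determined by the seed of Shapley sampling and the corresponding initial observations. Hence, given $\cH_t$, the variables $U,Z_1,\ldots,Z_K$ remain independent, and $Z_i$ has its conditional law given its own first $n_i(t)$ observations. Write $\rho_t$ and $\psi_{i,t}$ for the quantities computed from this posterior, and define
\[
 Q_t=\{i:N_i>n_i(t)\},\qquad q_{i,t}=\Pp(i\in Q_t\mid\cH_t),\qquad
 \delta_t=\Pp(\widehat a\ne f(\theta)\mid\cH_t).
\]

\begin{lemma}\label{lem:local}
At every step reached by Shapley sampling, almost surely,
\begin{align}
 \rho_t&\le4\eps^{-2}\rho_t\sum_iq_{i,t}\psi_{i,t}+10\delta_t\qquad\text{if }\rho_t\ge\zeta,\label{eq:local}\\
 \rho_t&\le\rho_t\sum_iq_{i,t}+\delta_t.\label{eq:trivial}
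\end{align}
\end{lemma}
\begin{proof}
Condition on $\cH_t$, so that the observations already seen are constants. For $R\subseteq[K]$, simulate $\cA$ from $U$, these constants, and the arms in $R$, and abort if it requests any other observation. Then $Q_t=R$ exactly when the simulation finishes without aborting and has passed the known observations of every arm in $R$. In that case it also produces $\widehat a$. Thus $(Q_t,\widehat a)$ is a reading under the conditional law.

If $\rho_t\ge\zeta$, the summary satisfies \eqref{eq:stable}. Multiplying the bound of Proposition~\ref{prop:lower} by $\rho_t/G\le3$ gives \eqref{eq:local}. The event $\{Q_t=\varnothing\}$ and the answer on that event depend only on $U$. Hence $\delta_t\ge\rho_t\Pp(Q_t=\varnothing\mid\cH_t)$, which implies \eqref{eq:trivial}.
\end{proof}

Let $Y_t=\sum_i\min\{N_i,n_i(t)\}$ be the number of shared pulls. It increases by one precisely when the next arm pulled belongs to $Q_t$. On every sample path,
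\begin{equation}\label{eq:shared}
 Y_t+|Q_t|\le\sum_iN_i=T_\cA.
\end{equation}

\subsection{Summing over the steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Every step stops with probability at least $1/(1+\lambda)$, so $T$ is almost surely finite. Put
\[
 b_t=\frac{\one\{T\ge t\}}{1+\lambda\rho_t}.
\]
Given $\cH_t$, the algorithm stops at time $t$ with probability $b_t$ and pulls arm $i$ with probability $\lambda b_t\rho_t\psi_{i,t}$. This choice is conditionally independent of $U$ and the arms. Summing over $t\ge0$, we obtain
\[
 p=\E\sum_tb_t\rho_t=\frac{\E T}{\lambda},\qquad \E\sum_tb_t=1,\qquad \E\sum_tb_t\delta_t=\err(\cA),
\]
as well as
\[
 \lambda\,\E\sum_tb_t\rho_t\sum_iq_{i,t}\psi_{i,t}=\E Y_T,\qquad
 \E\sum_tb_t\sum_iq_{i,t}=\E|Q_T|.
\]
Inequality \eqref{eq:local} holds at every step once $\zeta$ is added to its right side. Multiply by $b_t$, sum, and use $Y_T\le T_\cA$ to get \eqref{eq:main}.

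If $\zeta\le1/\lambda$, use \eqref{eq:trivial} at the steps with $\rho_t<\zeta$. At every step we then have
\[
 \rho_t\le4\eps^{-2}\Bigl(\rho_t\sum_iq_{i,t}\psi_{i,t}+\frac1\lambda\sum_iq_{i,t}\Bigr)+10\delta_t.
\]
The same summation and \eqref{eq:shared} give \eqref{eq:main} without its last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\tau$ be the first $t$ for which $\rho_t<\zeta$ or $\rho_t\le20\delta_t$. This is a stopping time for $(\cH_t)$. For $t<\tau$, inequality \eqref{eq:local} gives
\[
 \E[Y_{t+1}-Y_t\mid\cH_t]=\sum_iq_{i,t}\psi_{i,t}\ge\eps^2/8.
\]
Since $0\le Y_t\le n$ for all $t$, summation from any fixed time $t_0$ yields
\[
 \E[(\tau-t_0)_+\mid\cH_{t_0}]\le8n/\eps^2.
\]
Put $m=\lceil16n/\eps^2\rceil$. Markov's inequality gives $\Pp(\tau>t_0+m\mid\cH_{t_0})\le1/2$, and so $\Pp(\tau>jm)\le2^{-j}$. The process $\delta_t$ is a martingale. The process $\rho_t$ is a minimum of finitely many martingales, hence a supermartingale. For $t\ge jm$, optional stopping gives
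\[
 \E\rho_t\le\E\rho_{t\wedge\tau}\le\zeta+20\,\E\delta_{t\wedge\tau}+\Pp(\tau>t)
 \le\zeta+20\err(\cA)+2^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Take $\eps$ from Theorem~\ref{thm:stable}. For (i), apply \eqref{eq:main} with $\zeta=\delta$ to an algorithm with $\E T_\cA\le n$ and $\err(\cA)\le\delta$. For (ii), take $\zeta=1/\lambda$ and multiply \eqref{eq:main}, without its last term, by $2\lambda$. For (iii), apply Theorem~\ref{thm:main}(ii) with $\zeta=\delta$ and $j=\lceil\log_2(1/\delta)\rceil$.
\end{proof}

\section{Stability of optimal policies}\label{sec:mdp}
From here through Section~\ref{sec:circuits}, $\theta$ has an arbitrary product law, and observations play no role. The pair $(\theta,\theta^{(\eps)})$ is exchangeable, so it is as likely to enter a given event as to leave it.

\subsection{Unions of threshold events}
A \emph{half-line} is a subset of $\mathbb R$ that is closed upward or closed downward, possibly empty or all of $\mathbb R$. A \emph{threshold event} has the form $\{\sum_i\phi_i(\theta_i)\in I\}$, where the $\phi_i$ are measurable real functions and $I$ is a half-line. The following lemma is a relative form of Kane's bound \cite{Kan14}. Its proof combines his decomposition of a union with the random blocks of Peres \cite{Per04}.

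\begin{lemma}\label{lem:union}
Let $B$ be a union of $N$ threshold events, let $1/\eps$ be an integer, and let $L>0$. Then
\[
 \Pp(\theta\in B,\ \theta^{(\eps)}\notin B)\le\sqrt{2L\eps}\;\Pp(\theta\in B)+N2^{-L}.
\]
\end{lemma}
\begin{proof}
Put $M=1/\eps$, and assign the arms independently and uniformly to $M$ blocks. Take two independent draws $\theta^+,\theta^-$. For $z\in\{\pm1\}^M$, let $\theta[z]$ agree with $\theta^+$ on the blocks with $z_m=1$ and with $\theta^-$ on the others. Let $z^m$ be $z$ with its $m$th sign reversed. For uniform $z$ and $m$, the pair $(\theta[z],\theta[z^m])$ has the law of $(\theta,\theta^{(\eps)})$.

Condition on the blocks and on $\theta^\pm$. The threshold events become halfspaces $B_1,\ldots,B_N$ of the cube, and we write $B$ also for their union. Choose signs $\sigma_{j,m}$ so that the indicator of $B_j$ is nondecreasing in each $\sigma_{j,m}z_m$. For $z\in B$, let $j(z)$ be the first index with $z\in B_j$, and put $\chi_m(z)=\sigma_{j(z),m}z_m$. Put $\chi_m(z)=0$ for $z\notin B$. If $z\in B$ and $z^m\notin B_{j(z)}$, then $\chi_m(z)=1$. It follows that
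\[
 \one\{\text{exactly one of }z,z^m\text{ lies in }B\}\le\chi_m(z)+\chi_m(z^m).
\]
Indeed, only the case in which both points lie in $B$ requires comment. If their first indices agree, the two terms cancel. Otherwise the point with the smaller index contributes $1$, and the other contributes at least $-1$.

Averaging over $z$ and $m$ gives
\[
 \Pp(z\in B,\ z^m\notin B)\le\frac1M\E\Bigl[\one_B(z)\sum_{m}\sigma_{j(z),m}z_m\Bigr].
\]
By Hoeffding's inequality, all $N$ sums $\sum_m\sigma_{j,m}z_m$ are at most $\sqrt{2ML}$, except with probability $Ne^{-L}$. They never exceed $M$. The right side is thus at most $\sqrt{2L/M}\,\Pp(z\in B)+N2^{-L}$. Remove the conditioning to finish.
\end{proof}

\subsection{Prefix summaries}\label{sec:prefix}
Suppose that the answer is a string of fixed length. For a string $u$, let $E_u$ be the event that $f(\theta)$ begins with $u$. Call $u$ \emph{admissible} if $\Pp(E_u)\ge1/3$ and either $u$ has full length or $\Pp(E_{ua})\le2/3$ for every symbol $a$. The longest $u$ with $\Pp(E_u)>1/2$ is admissible.

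The \emph{prefix summary} associated with an admissible $u$ is defined as follows. If $u$ has full length, let $g$ be the indicator of $E_u$. Then
\begin{equation}\label{eq:prefix-full}
 G=2\Pp(E_u)\Pp(E_u^c)\ge\tfrac23\Pp(E_u^c)\ge\tfrac23\rho.
\end{equation}
Otherwise, let $g$ be the symbol following $u$ on $E_u$, and a new symbol on $E_u^c$. Every value of $g$ then has probability at most $2/3$, so
\begin{equation}\label{eq:prefix-partial}
 G\ge1/3.
\end{equation}
In both cases $G\ge\rho/3$.

\subsection{Perturbing one step at a time}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(i)]
List the pairs $(t,x)$ of a step and a state in order of decreasing $t$, and regard a policy as the corresponding string of actions. We show that any prefix summary satisfies \eqref{eq:stable} when $\rho\ge\zeta$.

\medskip\noindent\emph{Step 1: Describe a prefix by inequalities.}
Fix any string $u$, and extend it to a policy $\pi$. Let $W^\pi_t(x,a)$ be the value of taking action $a$ in state $x$ at step $t$ and following $\pi$ afterward. We claim that $E_u$ holds if and only if
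\begin{equation}\label{eq:bellman}
 W_t^\pi(x,\pi_t(x))-W_t^\pi(x,a)\ge0
\end{equation}
for every pair $(t,x)$ covered by $u$ and every action $a$, with strict inequality when $a<\pi_t(x)$. This follows by induction along the list. When $(t,x)$ is reached, $\pi$ has already been found optimal at all later steps, so $W_t^\pi$ is the optimal action-value function at step $t$. Thus $E_u^c$ is the union of at most $K$ violations of these inequalities.

\medskip\noindent\emph{Step 2: Each inequality is additive within a step.}
Fix a step $t'$ and the parameters of all arms at the other steps. If $t'<t$, then $W^\pi_t(x,a)$ is constant. If $t'=t$, it is a function of one arm. If $t'>t$, it equals a constant plus
\[
 \sum_y\omega(y)\Bigl(r_{t',y,\pi_{t'}(y)}+\sum_{y'}p_{t',y,\pi_{t'}(y)}(y')\,V^\pi_{t'+1}(y')\Bigr).
\]
Here $r$ and $p$ are the rewards and transition vectors, $\omega(y)$ is the probability of being in state $y$ at step $t'$, and $V^\pi_{t'+1}$ is the value of $\pi$ from the next step. Neither $\omega$ nor $V^\pi_{t'+1}$ depends on the arms at step $t'$. Hence, as an event in those arms, $E_u^c$ is a union of at most $K$ threshold events.

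Pass from $\theta$ to $\theta^{(\eps)}$ by applying the redraws at steps $1,\ldots,H$ in turn. Every intermediate vector has the law of $\theta$. Apply Lemma~\ref{lem:union} to each transition, conditionally on the other steps, and count both directions of change. This gives, for every string $u$,
\begin{equation}\label{eq:prefix-noise}
 \Pp\bigl(\one_{E_u}(\theta)\ne\one_{E_u}(\theta^{(\eps)})\bigr)
 \le2H\bigl(\sqrt{2L\eps}\;\Pp(E_u^c)+K2^{-L}\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: Bound the sensitivity of the summary.}
Now let $u$ be admissible. If it has full length, combine \eqref{eq:prefix-noise} with \eqref{eq:prefix-full}. Otherwise, a change in $g$ changes the indicator of one of the $A$ events $E_{ua}$, and we use a union bound and \eqref{eq:prefix-partial}. In either case,
\[
 \NS_\eps(g)\le6AH\sqrt{2L\eps}\;G+2K^22^{-L}\le\frac G{16}+\frac\zeta{50}.
\]
Since $G\ge\rho/3\ge\zeta/3$, the right side is at most $G/8$.
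\end{proof}

\section{Stability of best moves}\label{sec:trees}

\subsection{A comparison pair}
Call an exchangeable pair $(V,V')$ of real random variables \emph{$(\eta,\xi)$-close} if, for every half-line $I$,
\[
 \Pp(V\in I,\ V'\notin I)\le\eta\min\{\Pp(V\in I),\Pp(V\notin I)\}+\xi.
\]
Let $\Lambda$ be the quantile function of $V$, and let $\omega$ be uniform on $(0,1)$. The associated \emph{reflected pair} is $(W,W')$, where $W=\Lambda(\omega)$ and, by an independent choice, $W'=\Lambda(1-\omega)$ with probability $\eta$ and $W'=W$ otherwise. This pair is exchangeable and has the same marginals as $(V,V')$. The next lemma shows that it is extremal for monotone events. It is a comparison in the concordance order; compare \cite{Tch80}.

\begin{lemma}\label{lem:reflect}
Let $(V_u,V_u')$, $u\in[b]$, be independent pairs, where the $u$th is $(\eta,\xi_u)$-close and $\eta\le1$. Let $(W_u,W'_u)$ be independent reflected pairs associated with them. Suppose that the indicator of a Borel set $B\subseteq\mathbb R^b$ is nondecreasing in some coordinates and nonincreasing in the rest. Then
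\[
 \Pp(V\in B,\ V'\notin B)\le\Pp(W\in B,\ W'\notin B)+\sum_u\xi_u.
\]
\end{lemma}
\begin{proof}
Consider one pair and two half-lines $I\subseteq I'$ with the same direction. Put $\alpha=\Pp(V_u\in I)$ and $\beta=\Pp(V_u\notin I')$. The event $\{V_u\in I,\ V'_u\notin I'\}$ implies an exit from both half-lines. Applying closeness to each of them gives
\[
 \Pp(V_u\in I,\ V_u'\notin I')\le\eta\min\{\alpha,\beta\}+\xi_u.
\]
For the reflected pair, this probability equals $\eta\min\{\alpha,\beta\}$. Indeed, if the half-lines point downward, the event is, up to a null set, that reflection occurs and $\omega<\min\{\alpha,\beta\}$. The other direction is symmetric. Subtracting from $\alpha$ gives
\begin{equation}\label{eq:concordance}
 \Pp(V_u\in I,\ V'_u\in I')\ge\Pp(W_u\in I,\ W'_u\in I')-\xi_u.
\end{equation}
By exchangeability, \eqref{eq:concordance} also holds when $I'\subseteq I$, and hence for any two half-lines with the same direction.

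Replace the pairs by their reflected versions one at a time. Given all pairs except the $u$th, the event that both vectors lie in $B$ has the form in \eqref{eq:concordance}. Therefore
\[
 \Pp(V\in B,\ V'\in B)\ge\Pp(W\in B,\ W'\in B)-\sum_u\xi_u.
\]
The lemma follows because $V$ and $W$ have the same law.
\end{proof}

\subsection{Induction from the leaves}
Assign an even integer $M_v$ to each node other than the root. The children of the root receive $64$. The children of any other node $v$ receive $16LM_v$ if $v$ is a maximum or minimum node, and $16LM_v^2$ if it is a chance node. By induction, a node at depth $j$ with $h'$ chance nodes strictly above it has
\[
 M_v\le\bigl(64(16L)^{j-1}\bigr)^{2^{h'}}\le1/\eps.
\]
Let $K_v$ be the number of nodes in the subtree of $v$. Write $V_v$ and $V'_v$ for its values under $\theta$ and $\theta^{(\eps)}$.

\begin{lemma}\label{lem:close}
For every node $v$ other than the root, $(V_v,V'_v)$ is $(1/M_v,K_v2^{-L})$-close.
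\end{lemma}
\begin{proof}
Fix a half-line $I$, and put $\alpha=\min\{\Pp(V_v\in I),\Pp(V_v\notin I)\}$. By exchangeability we may assume that $I$ points upward. Given that $\theta_v$ is redrawn, $V_v$ and $V'_v$ each keep their marginal law. This case therefore contributes at most $\eps\alpha$ to the probability of leaving $I$. That proves the lemma for a leaf.

Let $v$ be an internal node, let $M$ be the integer assigned to its children, and assume the lemma for them. Condition on $\theta_v$ and on its not being redrawn. The pairs at the children are independent, and $V_v$ is a nondecreasing function of their values. By Lemma~\ref{lem:reflect}, we may replace them by reflected pairs with $\eta=1/M$, at an additive cost of $(K_v-1)2^{-L}$.

Condition further on the numbers $|\omega_u-1/2|$. Each child's value is now determined by a fair sign, and the signs are reversed independently with probability $1/M$. Let $B$ be the set of sign vectors for which the value of $v$ lies in $I$, and let $\beta$ be the smaller of the probabilities of $B$ and $B^c$. By concavity of $x\mapsto\min\{x,1-x\}$, the mean of $\beta$ over all the conditioning is at most $\alpha$.

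At a minimum node, $B$ is empty or a subcube. At a maximum node, the same is true of $B^c$. Nothing changes if this set is empty or is the whole cube. If it fixes $j\ge1$ signs, then $\beta=2^{-j}$, and the probability of leaving $B$ is at most
\[
 2^{-j}\min\{1,j/M\}\le\frac LM\beta+2^{-L}\le\frac{\beta}{2M_v}+2^{-L}.
\]
At a chance node, both $B$ and $B^c$ are threshold events. Reversing a fair sign with probability $1/M$ is the same as redrawing it with probability $2/M$. Lemma~\ref{lem:union}, applied to the smaller of the two events, bounds the probability of leaving $B$ by
\[
 2\sqrt{L/M}\;\beta+2^{-L}=\frac{\beta}{2M_v}+2^{-L}.
\]
Averaging and adding the contribution of a redraw at $v$, we get
\[
 \Pp(V_v\in I,\ V'_v\notin I)\le\Bigl(\eps+\frac1{2M_v}\Bigr)\alpha+K_v2^{-L}.
\]
Finally, $\eps\le1/M\le1/(2M_v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(ii)]
Take $g=f$, and let $p_u$ be the probability that child $u$ of the root is best. Then $G=\sum_up_u(1-p_u)\ge\rho$. The event that $u$ is best is increasing in $V_u$ and decreasing in the values of the other children. Apply Lemmas~\ref{lem:reflect} and~\ref{lem:close} to each of these events, with $\eta=1/64$, and sum. This gives
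\[
 \NS_\eps(f)\le\Pp(W\text{ and }W'\text{ have different best children})+K^22^{-L}.
\]
Carry out the reflections one at a time. Each intermediate vector of quantiles is uniform and independent of the next choice. Reflecting coordinate $u$ changes the best child only if $u$ is best in exactly one of the two vectors. The probability of this is at most $2\min\{p_u,1-p_u\}\le4p_u(1-p_u)$. Hence
\[
 \NS_\eps(f)\le\frac{4G}{64}+\frac{\zeta}{100},
\]
which is at most $G/8$ when $\rho\ge\zeta$.
\end{proof}

\section{Stability of bounded-depth questions}\label{sec:circuits}
We use the main lemma of Linial, Mansour, and Nisan \cite{LMN93}. If a Boolean function $\phi$ of independent fair bits is computed by a layered AND--OR circuit of depth $D$ and size $s'$ on the bits and their negations, then for every positive integer $t$ its Fourier coefficients satisfy
\begin{equation}\label{eq:lmn}
 \sum_{|J|>t}\widehat\phi(J)^2\le2s'\,2^{-t^{1/D}/20}.
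\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(iii)]
Assume $\rho\ge\zeta$, and let $g=\varphi\circ f$ be a prefix summary. It has at most three values, and $G\ge\rho/3\ge\zeta/3$.

\medskip\noindent\emph{Step 1: Discretize the tests.}
Let $m$ be the least power of two with $m\ge600ks/\zeta$. On an enlarged probability space, write each coordinate of each arm as its quantile function evaluated at a uniform variable, keeping distinct arms independent. Divide $(0,1)$ into $m$ equal intervals, and let $y_i\in[m]^k$ record the intervals containing the uniform variables of arm $i$.

A test is a function of $j\le k$ independent uniform variables. After reversing some axes it is nondecreasing. The $m^j$ open grid cells lie on at most $jm^{j-1}$ diagonals in the direction $(1,\ldots,1)$. Along a diagonal, every point of a later cell dominates every point of an earlier one, so the test is nonconstant on at most one cell. Replacing each test by its value at the center of the cell therefore changes $f$ with probability at most $sk/m$.

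\medskip\noindent\emph{Step 2: Encode each arm by fair bits.}
Put $r=(k+1)\log_2m$. Rounding probabilities to multiples of $2^{-r}$ gives a function of $r$ fair bits whose law is within total variation distance $m^k2^{-r}=1/m$ of the law of $y_i$. Couple these bits optimally with arm $i$, independently for each arm. Let $\widetilde g$ be the summary computed from the bits through the discretized tests. Then
\[
 \gamma:=\Pp(g\ne\widetilde g)\le\frac{sk+K}{m}\le\frac{\zeta}{300}.
\]
Each discretized test, and its negation, depends on at most $kr$ bits and is an OR of at most $2^{kr}$ conjunctions. The indicator of each value of $\widetilde g$ is an AND or an OR of outputs and negated outputs. By De Morgan's laws it has a circuit of depth at most $d+3$. Putting that circuit in layered form increases its size only polynomially, so its size $s'$ satisfies $\log s'\le Ck^2\log m$. By \eqref{eq:lmn}, each of these indicators has Fourier weight at most $\zeta/300$ above some level $t$ with
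\[
 16t\le\bigl(Ck^2\log(2ks/\zeta)\bigr)^{d+3}=1/\eps.
\]

\medskip\noindent\emph{Step 3: Redraw the arms.}
Redraw each arm together with its bits. A character of degree at most $t$ involves at most $t$ arms, and meets a redrawn arm with probability at most $\eps t\le1/16$. Let $\widetilde G=\NS_1(\widetilde g)$. The calculation leading to \eqref{eq:spectral} gives
\[
 \NS_\eps(\widetilde g)\le\widetilde G/16+\zeta/100.
\]
Both $|\NS_\eps(g)-\NS_\eps(\widetilde g)|$ and $|G-\widetilde G|$ are at most $2\gamma$. Thus
\[
 \NS_\eps(g)\le\frac G{16}+3\gamma+\frac\zeta{100}\le\frac G{16}+\frac\zeta{50}\le\frac G8.\qedhere
\]
\end{proof}

\section{A limit on posterior rules}\label{sec:barrier}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Give the root two children. One is a leaf with constant reward $1/2$. The other is a minimum node with reward zero and $m$ leaves, whose rewards are independent fair bits. The best move depends on only $m$ arms. Under every product law, \eqref{eq:spectral} therefore gives $\NS_\eps(f)\le\eps mG$, and stability follows with $g=f$.

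For a permutation $\pi$ of $[m]$, let leaf $i$ return a blank on its first $\pi(i)-1$ pulls and its reward afterward. All other arms return blanks. An algorithm designed for $\pi$ can reveal the leaves in increasing order of cost until it finds a zero or has seen them all. It never errs, and its expected cost is at most $\sum_{j\ge1}j2^{1-j}=4$.

Now fix a posterior rule and its seed, and take $\pi$ uniformly at random. Consider the actions that the rule would take if its posterior never changed, up to its stopping time or its $(m/2)$th pull. Let $n_i$ be the number of these pulls that go to leaf $i$. These numbers do not depend on $\pi$, so
\[
 \Pp(\pi(i)\le n_i\text{ for some }i)\le\sum_in_i/m\le1/2.
\]
On the complementary event, which is independent of $\theta$, the rule either makes $m/2$ pulls or stops without any information. In the second case its error probability is at least $2^{-m}$, which costs at least $\lambda2^{-m}=m$. Its value of $\E T+\lambda\err$, averaged over the seed and $\pi$, is thus at least $m/4$. The same lower bound holds for some fixed $\pi$. Finally, $\log_2\lambda\le2m$.
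\end{proof}

\appendix
\section{Implementation by simulation}\label{app:simulation}
We show that Theorem~\ref{thm:main}(i) holds, up to an arbitrarily small additive term, when the algorithm has access only to posterior draws and evaluations of $f$. We treat the summaries used in Theorem~\ref{thm:stable}. Fix $0<\kappa\le1/3$ and put
\[
 m=\bigl\lceil CK^2(\zeta\kappa)^{-2}\log(2K(1+\lambda)/\kappa)\bigr\rceil.
\]
At each step, evaluate $f$ on $m$ posterior draws. Use their empirical law to choose a most likely answer, an estimate $\widehat\rho$, and, if a prefix summary is used, the longest prefix with frequency above $1/2$. Then draw $m$ independent triples consisting of $\theta,\theta'$ and a random order. Each triple gives an unbiased estimate in $[-1,1]$ of every quantity in \eqref{eq:shapley}, using $K+1$ evaluations of $f$. Average these estimates, take positive parts, and normalize to obtain $\widehat\psi$, using the uniform vector if all of them vanish.

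Prefix events and single answers are intervals in the lexicographic order. By the Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities, except with probability $\kappa/(1+\lambda)$, all their probabilities are estimated within $\kappa/2$ and every $\Sh_i$ is estimated within $\zeta\kappa/(6K)$. In that case the prefix is admissible, $|\widehat\rho-\rho|\le\kappa$, and the chosen answer has posterior error at most $\rho+\kappa$. If $\rho\ge\zeta$, then $G\ge\zeta/3$, and so $\sum_i|\widehat\psi_i-\psi_i|\le\kappa$.

As in \cite[section 5]{AKL26}, introduce a comparison process that corrects inaccurate estimates, here by using exact values at any step where these bounds fail. Include the simulations in $\cH_t$, which does not alter the posterior. In this process, \eqref{eq:local} remains true with $\widehat\rho_t\widehat\psi_{i,t}$ in place of $\rho_t\psi_{i,t}$ on its right side, after adding $8\kappa/\eps^2$. The summation of Section~\ref{sec:upper}, with $b_t=\one\{T\ge t\}/(1+\lambda\widehat\rho_t)$, then bounds both the error probability and $\E T/\lambda$ by the right side of \eqref{eq:main} plus $8\kappa/\eps^2+\kappa$.

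From any step, either process makes at most $\lambda$ further pulls in expectation. The two processes therefore disagree with probability at most $\kappa$, which adds at most $\kappa$ to each of the two quantities. Thus the simulated rule satisfies both upper bounds in \eqref{eq:main} with an additional term $10\kappa/\eps^2$.

\end{document}
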